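# A Sharp Measurement Threshold for Uniform Recovery by Kronecker-structured Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many measurements the global minimizer of the Kronecker-structured sparse Bayesian learning (KroSBL) cost needs in order to recover all vectors supported on a product of sets of sizes $k_1,\dots,k_I$, uniformly as the noise vanishes. Such vectors are identifiable once the $i$th dictionary factor has Kruskal rank $2k_i$. We show that KroSBL needs more. With $K_i=\prod_{j\ne i}k_j$, Kruskal rank $k_i(2+\log K_i)$ is always sufficient, whereas $(1-\varepsilon)k_i\log K_i$ is insufficient when $k_i$ and $K_i$ are large. Below this threshold, we construct dictionaries and signals for which every global minimizer has relative error at least $1-o(1)$ as the signal-to-noise ratio grows. The logarithmic factor remains necessary under the restricted isometry property with any fixed constant. Classic SBL, which ignores the Kronecker structure, succeeds on the same measurements. We also show that the failure requires entries slightly above the noise level: without them, Kruskal rank $2k_i$ suffices.

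## I. Introduction

Many estimation problems in imaging and wireless communications become linear after several unknown parameters are sampled on grids. One example is channel estimation with an intelligent reflecting surface, where the parameters are angles of departure and arrival [1]. The resulting model is

$$y=Hx+n,\qquad H=\otimes_{i=1}^I H_i,\qquad H_i\in\mathbb C^{M_i\times N_i},\tag{1}$$

where $n$ is noise and the support of $x$ lies in an unknown *box* $S_1\times\dots\times S_I$ with $|S_i|=k_i$.

Sparse Bayesian learning (SBL) fits a prior variance to every entry of $x$. KroSBL constrains the vector of variances to be a Kronecker product [1], [2]. Two results of Wipf and Rao [3] support classic SBL: its local minima are sparse, and in the noiseless limit its global minimum gives the sparsest solution. He and Joseph [1] studied the first property for KroSBL, for noiseless data and $x=\otimes_i x_i$, and bounded the number of local minima. Having few local minima helps only if the global minimum is correct. So we ask: *how many measurements per factor ensure that the global minimum recovers every vector supported on a box?*

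To our knowledge, this question has not been studied. Zhang and Rao [4] extended the noiseless result of [3] to block priors with given correlation matrices. Khanna and Murthy [5] proved support recovery for a constrained form of SBL with independent, identically distributed Gaussian snapshots. Neither analysis allows several variance factors to be learned together from an arbitrary signal. For model (1), the available guarantees concern greedy methods [6], [7] and multi-stage methods based on the restricted isometry property (RIP) [8], [9]. They do not cover the KroSBL cost.

*Our contributions:* Write $K=\prod_i k_i$ and $K_i=K/k_i$.

- *Recovery guarantee:* In Sec. III-A, we bound the error of every global minimizer, for all signals in the model and in the presence of noise. Kruskal rank $k_i(2+\log K_i)$ suffices for uniform recovery.
- *Sharp converse:* In Sec. III-B, we show that the leading term $k_i\log K_i$ is optimal, including its constant. Its order remains optimal under the RIP.
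- *Comparison with classic SBL:* In Sec. III-C, we show that imposing the correct Kronecker structure can turn successful recovery into failure.

Overall, the Kronecker prior costs a logarithmic factor in the worst-case number of measurements per mode. This factor depends on the sparsity of the other modes and is independent of the grid sizes $N_i$.

*Notation:* We write $[j]=\{1,\dots,j\}$ and $(a)_+=\max\{a,0\}$. The indicator vector of $S$ is $\mathbf 1_S$, the identity matrix is $\mathbf I$, and $\|\cdot\|$ is the Euclidean or spectral norm. Logarithms are natural unless a base is shown. Dictionary columns are called *atoms* and are assumed nonzero. The Kruskal rank $\kappa_i$ is the largest integer such that any $\kappa_i$ atoms of $H_i$ are linearly independent, with $\kappa_i=\infty$ if $H_i$ has full column rank. A generic overcomplete factor has $\kappa_i=M_i$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to vanishing noise with $H$ and the $k_i$ fixed. They are uniform in the signal, the noise, and the minimizer.

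## II. Kronecker-structured Sparse Bayesian Learning

Let $\gamma=\otimes_i\gamma_i$ with $\gamma_i\ge0$, and let $\Gamma=\operatorname{diag}(\gamma)$. Up to an additive constant, the KroSBL cost of [1] with noise parameter $\sigma>0$ is

$$\mathcal L(\gamma)=\underbrace{\log\det(\mathbf I+\sigma^{-2}H\Gamma H^{\mathsf H})}_{A(\gamma)}+\underbrace{y^{\mathsf H}(\sigma^2\mathbf I+H\Gamma H^{\mathsf H})^{-1}y}_{Q(\gamma,y)}.\tag{2}$$

The cost is coercive and the set of Kronecker products is closed, so a global minimizer $\hat\gamma$ exists. The estimate is the posterior mean $\hat x=\hat\Gamma H^{\mathsf H}(\sigma^2\mathbf I+H\hat\Gamma H^{\mathsf H})^{-1}y$. We use the standard identity

$$Q(\gamma,y)=\min_z\ \sigma^{-2}\|y-Hz\|^2+\sum_m|z_m|^2/\gamma_m,\tag{3}$$

where $z_m=0$ whenever $\gamma_m=0$. For $\gamma=\hat\gamma$, the minimum is attained at $\hat x$.

Let $\mathcal X$ be the set of vectors of norm at most one that are supported in a box with sides $k_1,\dots,k_I$. Put $L=\log(1/\sigma^2)$, and call the noise *admissible* if $\|n\|\le\sigma L^{1/4}$. Noise drawn from $\mathcal{CN}(0,\sigma^2\mathbf I)$ is admissible with probability tending to one. Define

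$$e(\sigma)=\sup\|\hat x-x\|,$$

with the supremum over $x\in\mathcal X$, admissible $n$, and global minimizers. We call KroSBL *uniformly consistent* if $e(\sigma)\to0$ as $\sigma\to0$.

If some $\kappa_i<2k_i$, two vectors in $\mathcal X$ have the same measurements, and no estimator is uniformly consistent. If all $\kappa_i\ge2k_i$, least squares over all boxes has error $O(\|n\|)$. Thus, $2k_i$ is the benchmark. We state conditions on the factors because the Kruskal rank of $H$ itself is at most $\min_i\kappa_i$ [10].

**Lemma 1.** *If the atoms of $H$ indexed by $R$ are independent, then every $\gamma\ge0$ satisfies*

$$\sum_{m\in R}\log(1+\gamma_m/\sigma^2)-O(1)\le A(\gamma)\le\sum_m\log(1+\gamma_m/\sigma^2)+O(1).$$

*Moreover, for $x\in\mathcal X$ and $\|n\|^2=o(\sigma^2L)$,*

$$\mathcal L(\hat\gamma)\le KL+o(L),\qquad\|y-H\hat x\|^2=O(\sigma^2L),\qquad|\hat x_m|^2=O(L\hat\gamma_m).\tag{4}$$

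*Proof.* The function $A$ is nondecreasing in $\gamma$ and equals $\log\det(\mathbf I+\sigma^{-2}\Gamma^{1/2}H^{\mathsf H}H\Gamma^{1/2})$. The first claim follows because $H^{\mathsf H}H$ is bounded above, and $H_R^{\mathsf H}H_R$ below, by positive multiples of the identity. For the first bound in (4), compare $\hat\gamma$ with the indicator of the box and take $z=x$ in (3). The other two bounds follow from (3) at $z=\hat x$. ∎

## III. Theoretical Analysis of the Global Minima

This section answers two questions: *Which Kruskal ranks make KroSBL uniformly consistent? Can the requirement be lowered to the benchmark?*

### A. Recovery guarantees

**Theorem 1.** *Suppose $\kappa_i\ge2k_i$ for all $i$, and let*

$$\alpha=\max_i\ K_i\,(1-1/k_i)^{\kappa_i-2k_i+1},\tag{5}$$

*where terms with $\kappa_i=\infty$ are zero. Then $e(\sigma)\le\sigma^{1-\alpha-o(1)}$. In particular, KroSBL is uniformly consistent if*

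$$\kappa_i\ge k_i(2+\log K_i),\qquad i=1,\dots,I.$$

*Proof.* See Appendix A. ∎

The theorem makes no assumption on the rank, distribution, or dynamic range of $x$. Its proof orders the atoms of one factor by their hyperparameters and shows that each atom accounts for at least a fraction $1/k_i$ of the remaining log-determinant. The same recursion gives the logarithmic factors for greedy set cover [11] and greedy sparse approximation [12]. Here, it follows from global optimality.

For $I=1$, the condition reduces to the benchmark $\kappa_1\ge2k_1$. For larger $I$, the next result identifies the signals that can need more.

**Theorem 2.** *Suppose $\kappa_i\ge2k_i$ for all $i$. Then $\|\hat x-x\|\le\sigma^{1-o(1)}$, uniformly over admissible noise and over all $x\in\mathcal X$ having no entry with magnitude between $\sigma L^{1/4}$ and $\sigma L$.*

*Proof.* See Appendix B. ∎

Any fixed $x$ satisfies this assumption for small $\sigma$. Hence, Theorem 2 is a Kronecker counterpart of the global-minimum theorem of [3].

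### B. Necessity of the logarithmic factor

We say that KroSBL *fails* for $H$ if there are unit vectors $x_\sigma\in\mathcal X$ such that

$$\|\hat x-x_\sigma\|\ge1-o(1)$$

for every global minimizer and every admissible noise, including $n=0$. The estimate is then asymptotically no better than zero. Our examples have the form

$$H=H_1\otimes\mathbf I_{k_2}\otimes\dots\otimes\mathbf I_{k_I},\qquad M_1=N_1-1.\tag{6}$$

Thus, the first mode lacks one measurement, and the others are fully observed.

**Theorem 3.** *Fix $I\ge2$ and $\varepsilon\in(0,1)$. Whenever $k_1$ and $K_1$ are sufficiently large, KroSBL fails for some dictionary (6) with*

$$\kappa_1\ge(1-\varepsilon)\,k_1\log K_1.$$

*Proof.* See Appendices C and D. ∎

For fixed $I\geq2$, Theorems 1 and 3 show that the Kruskal rank needed to guarantee uniform consistency is asymptotic to $k_i\log K_i$ as $k_i,K_i\to\infty$.

The dictionary in Theorem 3 has poorly conditioned submatrices, but the logarithm does not depend on this feature. Recall that a matrix has the RIP of order $s$ with constant $\delta$ if the Gram matrix of any $s$ atoms is within $\delta$ of the identity in spectral norm.

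**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $I\ge2$, $\delta\in(0,1)$, $k_1\ge C/\delta^2$, and $C\le\log K_1\le k_1$. Then KroSBL fails for some dictionary (6) in which $H_1$ has unit-norm atoms and the RIP of order $\lfloor c\,\delta^4k_1\log K_1\rfloor$ with constant $\delta$.*

*Proof.* See Appendices C and E. ∎

Both constructions use the same mechanism. View $x$ as an $N_1\times K_1$ matrix, whose columns we call *fibers*. An atom outside the true support can earn a large hyperparameter by explaining weak entries in many fibers. The Kronecker constraint then makes it available to every fiber of larger variance. Groups of fibers with geometrically decreasing sizes can activate successive blocks of such atoms. There is room for order $\log K_1$ groups, each activating order $k_1$ atoms. Once these atoms span the measurement of the strongest component, the minimizer uses them in place of the true atoms.

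### C. Comparison with classic SBL

Classic SBL minimizes (2) over all $\gamma\ge0$.

**Corollary 1.** *For every dictionary (6) with $\kappa_1\ge2k_1$, classic SBL is uniformly consistent on $\mathcal X$. This includes the dictionaries of Theorems 3 and 4 when $K_1$ is large enough in terms of $\varepsilon$ or $\delta$.*

*Proof.* The unconstrained problem separates over the fibers. Each fiber is an instance of Theorem 1 with $I=1$, for which $\alpha<1$. ∎

Fiberwise basis pursuit denoising is also stable on the dictionary of Theorem 4 once the RIP order reaches $2k_1$ and $\delta<4/\sqrt{41}$ [13, Thm. 6.12]. Therefore, the failure comes from the Kronecker constraint on the variances.

## IV. Conclusion

We determined the Kruskal rank at which the KroSBL cost is guaranteed to recover its signal class uniformly. The threshold is asymptotic to $k_i\log K_i$, although $2k_i$ suffices for each fixed signal. The results concern global minimizers at small noise, and the converses use specially constructed dictionaries. The threshold for Gaussian factors, the optimal error exponent above the threshold, and the behavior of the iterative algorithms of [1] on these examples remain open.

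## Appendix A: Proof of Theorem 1

In this appendix and the next, relabel the atoms so that each factor $\hat\gamma_i$ is nonincreasing. Then

$$\tau_{i,j}=\hat\gamma_{i,j}\prod_{i'\ne i}\hat\gamma_{i',1}$$

is the largest entry of $\hat\gamma$ whose $i$th index is at least $j$. We need two lemmas.

**Lemma 2.** *Let $\alpha\ge0$. Suppose that, for each $i$ with $\kappa_i<\infty$, some $r_i\le\kappa_i-k_i$ satisfies $\tau_{i,r_i+1}\le\sigma^{2(1-\alpha)-o(1)}$. Then $\|\hat x-x\|\le\sigma^{1-\alpha-o(1)}$.*

*Proof.* Put $r_i=N_i$ when $\kappa_i=\infty$, and let $\tilde x$ be the restriction of $\hat x$ to $\prod_i[r_i]$. By (4), both $\|\hat x-\tilde x\|$ and $\|H(\tilde x-x)\|$ are at most $\sigma^{1-\alpha-o(1)}$. The vector $\tilde x-x$ is supported on $\prod_i([r_i]\cup S_i)$. The corresponding submatrix of $H$ is a Kronecker product of matrices with full column rank. There are finitely many such submatrices, so $\|\tilde x-x\|=O(\|H(\tilde x-x)\|)$. ∎

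The next lemma replaces all low-variance atoms by the true atoms without increasing the quadratic term. Let $h_m$ denote the atoms of $H_1$, and let $a^{(j)}$ be the vector $a$ with all entries after the $j$th set to zero.

**Lemma 3.** *Suppose $\kappa_1<\infty$. There is a constant $C_1$, depending only on $H_1$, with the following property. Let $a\ge0$ be nonincreasing, let $j+|S|\le\kappa_1$, and put $a'=a^{(j)}+C_1a_{j+1}\mathbf 1_S$. For $\lambda\ge0$, define*

$$\Sigma=\sigma^2\mathbf I+\lambda H_1\operatorname{diag}(a)H_1^{\mathsf H},\qquad\Sigma'=\sigma^2\mathbf I+\lambda H_1\operatorname{diag}(a')H_1^{\mathsf H}.$$

*Then $f^{\mathsf H}\Sigma'^{-1}f\le f^{\mathsf H}\Sigma^{-1}f$ for every $f\in\operatorname{span}\{h_m:m\in S\}$.*

*Proof.* Let $s>0$ be the smallest singular value among all submatrices of $\kappa_1$ atoms, and set $C_1=\|H_1\|^2/s^2$. Put $v=\Sigma'^{-1}f$ and $\beta^2=\sum_{m\in S}|h_m^{\mathsf H}v|^2$.

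The equation $\Sigma'v=f$ shows that $v=H_1z$, where $z$ is supported on $S\cup[j]$ and $z_m=-\sigma^{-2}\lambda a'_mh_m^{\mathsf H}v$ for $m\notin S$. The terms with $m\notin S$ in the following sum are therefore nonpositive, and

$$\|v\|^2=\sum_m\overline{h_m^{\mathsf H}v}\,z_m\le\beta\|z\|\le\beta\|v\|/s.$$

Thus, $\beta\ge s\|v\|$, which gives

$$v^{\mathsf H}(\Sigma'-\Sigma)v\ge\lambda a_{j+1}\left(C_1\beta^2-\|H_1\|^2\|v\|^2\right)\ge0.$$

Consequently,

$$f^{\mathsf H}\Sigma^{-1}f\ge2\operatorname{Re}(f^{\mathsf H}v)-v^{\mathsf H}\Sigma v\ge2\operatorname{Re}(f^{\mathsf H}v)-v^{\mathsf H}\Sigma'v=f^{\mathsf H}\Sigma'^{-1}f.\qquad∎$$

We now prove the theorem. Fix a mode with finite Kruskal rank, say the first, and write $k=k_1$, $\kappa=\kappa_1$, and $\hat\gamma=a\otimes b$. Let $B=\otimes_{i\ge2}H_i$, and let $\lambda_l$ be the eigenvalues of $B\operatorname{diag}(b)B^{\mathsf H}$. When $I=1$, take $B=b=1$.

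In the corresponding eigenbasis, the covariance in (2) is block diagonal, with one block of the form in Lemma 3 for each $\lambda_l$. Each block of $Hx$ lies in the span of the atoms in $S_1$. Define

$$\phi_j=\sum_l\log(1+\lambda_la_j/\sigma^2),\qquad\Delta_j=A(\hat\gamma)-A(a^{(j)}\otimes b)\ge0.$$

Applying the first part of Lemma 1 to each block gives $\Delta_{j-1}-\Delta_j=\phi_j+O(1)$ for $1\le j\le\kappa$.

For $0\le j\le\kappa-k$, let $\gamma'=a'\otimes b$, with $a'$ from Lemma 3 and $S=S_1$. The function $X\mapsto\log\det(\mathbf I+X)$ is subadditive on positive semidefinite matrices, so

$$A(\gamma')\le A(a^{(j)}\otimes b)+k\phi_{j+1}+O(1).$$

Lemma 3 gives $Q(\gamma',Hx)\le Q(\hat\gamma,Hx)$. For every $\gamma$, the function $\sqrt{Q(\gamma,\cdot)}$ is a norm bounded by $\|\cdot\|/\sigma$. Hence, using (4),

$$Q(\gamma',y)\le\left(\sqrt{Q(\hat\gamma,y)}+2L^{1/4}\right)^2=Q(\hat\gamma,y)+o(L).$$

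Since $\mathcal L(\hat\gamma)\le\mathcal L(\gamma')$, we obtain $\Delta_j\le k\phi_{j+1}+o(L)$, and thus

$$\Delta_{j+1}\le(1-1/k)\Delta_j+o(L).$$

Also, $\Delta_0\le KL+o(L)$ by (4). As $\phi_j$ is nonincreasing,

$$k\phi_{\kappa-k+1}\le\sum_{j=\kappa-2k+2}^{\kappa-k+1}\phi_j\le\Delta_{\kappa-2k+1}+O(1)\le(1-1/k)^{\kappa-2k+1}KL+o(L).$$

So $\phi_{\kappa-k+1}\le\alpha L+o(L)$. The atoms of $B$ are nonzero, so $\max_l\lambda_l$ is at least a constant times the largest entry of $b$. Therefore, $\tau_{1,\kappa-k+1}\le\sigma^{2(1-\alpha)-o(1)}$. The same argument applies to every mode with finite Kruskal rank, and Lemma 2 gives the error bound.

Finally, $\kappa_i\ge k_i(2+\log K_i)$ implies $\kappa_i-2k_i+1>k_i\log K_i$. Since $1-1/k_i\le e^{-1/k_i}$, this gives $\alpha<1$. ∎

## Appendix B: Proof of Theorem 2

Set $\hat\gamma_{i,k_i+1}=0$ if $N_i=k_i$. Define $\gamma'=\otimes_i\gamma_i'$ by

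$$\gamma'_{i,j}=\max\{\hat\gamma_{i,j},\hat\gamma_{i,k_i+1}\}\ \text{ for }j\in S_i,\qquad\gamma'_{i,j}=0\ \text{ otherwise}.$$

Fix $m=(m_1,\dots,m_I)$ in the box. The atoms of $H_i$ in $S_i\cup[k_i]$ are independent. Hence, there is a vector $v_i$ of norm $O(1)$ whose inner product is one with atom $m_i$ and zero with the other atoms in that set. For $v=\otimes_iv_i$, we have

$$v^{\mathsf H}Hx=x_m,\qquad v^{\mathsf H}H\hat\Gamma H^{\mathsf H}v=O(\gamma'_m).$$

The Cauchy–Schwarz inequality gives $|v^{\mathsf H}y|^2\le Q(\hat\gamma,y)\,v^{\mathsf H}(\sigma^2\mathbf I+H\hat\Gamma H^{\mathsf H})v$. By (4) and the noise bound,

$$|x_m|^2=O\big(L(\sigma^2+\gamma'_m)\big).$$

Thus, $|x_m|^2=O(L\gamma'_m)$ whenever $|x_m|\ge\sigma L$. In (3), let $z$ keep these entries of $x$ and discard the others. The discarded entries have magnitude at most $\sigma L^{1/4}$, so $Q(L\gamma',y)=o(L)$.

For $j\le k_i$, the $j$th largest entry of $\gamma_i'$ is at most $\hat\gamma_{i,j}$. Lemma 1 and optimality now give

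$$A(\hat\gamma)\le\mathcal L(L\gamma')\le\sum_{m\in\prod_i[k_i]}\log(1+\hat\gamma_m/\sigma^2)+o(L).$$

Apply the lower bound of Lemma 1 with $R=\prod_i[\min\{k_i+1,N_i\}]$. After cancelling the common terms, we get $\log(1+\tau_{i,k_i+1}/\sigma^2)=o(L)$ for every $i$. Lemma 2 with $r_i=k_i$ and $\alpha=0$ completes the proof. ∎

## Appendix C: A Criterion for Failure

This appendix reduces Theorems 3 and 4 to an inequality that does not involve $\sigma$. For a dictionary (6), write $x_l$ for the fiber indexed by $l\in\Omega=\prod_{i\ge2}[k_i]$, and $x_{ml}$ for its $m$th entry.

*Heights.* For $\rho>1$, a *$(\rho,T)$-profile* assigns to each fiber an integer height of the additive form $t_l=\sum_{i\ge2}t^{(i)}_{l_i}$. We require that the maximum height is $T$, and that the sizes $g_t$ of the sets $G_t=\{l:t_l=t\}$ satisfy $g_t\ge\rho g_{t+1}$ for $t\ge1$. Put

$$\bar g_t=\sum_{s>t}g_s,\qquad\psi_0(c)=\sum_{l:\,t_l\ge1}(t_l-c)_+.$$

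For integers $t\ge0$, we have $\psi_0(t)=\sum_{s\ge t}\bar g_s$ and

$$\bar g_t\ge\rho\,\bar g_{t+1},\qquad\psi_0(t)\ge\rho\,\psi_0(t+1),\qquad g_{t+1}\ge(\rho-1)\bar g_{t+1}.\tag{7}$$

*Atoms.* Let $T=J+2D+1$ with integers $J,D\ge1$, and let $r=\lceil T/D\rceil-1$. Partition the atoms of $H_1$ into sets $P_0,\dots,P_{r-1}$ of size $p$, a set $U$ of size $w\ge4$, and sets $E_1,\dots,E_J$ of sizes $q_1,\dots,q_J$. Write $P=\bigcup_jP_j$, $E_{\le t}=\bigcup_{s\le t}E_s$, and $E=E_{\le J}$. The true support will be $S_1=P\cup U$, so $rp+w=k_1$. We assume the following.

- **(A1)** The atoms in $P\cup E$ are orthonormal, and those in $U$ are orthogonal to those in $P$. Deleting any one atom of $U$ leaves an independent set.
- **(A2)** Some unit vector $z_0$ supported on $U$ has $H_1z_0$ in the span of the atoms in $E$.
- **(A3)** $\rho^D\ge\max\{N_1/p,3\}$.

Fix vectors $z_1,\dots,z_J$ supported on $U$. For $V\subseteq U\cup E$, let $d_t(V)$ be the squared distance from $H_1z_t$ to the span of the atoms in $V$.

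Given numbers $u_l\ge0$ for the fibers of positive height, and $c_m\in(-\infty,\infty]$ for the atoms, define

$$\psi(c)=\sum_{l:\,t_l\ge1}(t_l+u_l-c)_+,\qquad V_l=\{m\in U\cup E:c_m\le t_l+u_l\},$$

$$\begin{aligned}\Psi={}&\frac p2\sum_lu_l+\sum_{t=1}^J\sum_{m\in E_t}\big[\psi(c_m)-\psi_0(t)\big]+\Big(1-\frac1w\Big)\sum_{m\in U}\psi(c_m)\\&+\sum_{t=1}^J\sum_{l\in G_t}\big[d_t(V_l)-d_t(E_{\le t})\big].\end{aligned}$$

**Proposition 1.** *Assume (A1)–(A3). KroSBL fails if, for all choices of $u_l$ and $c_m$,*

$$\Psi\ge\frac1w\Big(\sum_{m\in U}\psi(c_m)-1\Big).\tag{8}$$

*Proof.* We construct the signal, and then show that $\Psi$ bounds from below the normalized excess cost of a minimizer over an explicit competitor.

*Step 1: The signal.* Take the noise parameter to be one, and let $\ell\to\infty$. The nonempty sets $Z_j=\{l:jD<t_l\le(j+2)D\}$, for $0\le j<r$, cover the fibers of positive height. Fix $l_*\in G_T$ and define $x$ as follows.

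- For $m\in P_j$ and $l\in Z_j$, set $x_{ml}=e^{(t_l-jD)\ell/2}$.
- For $l\in G_t$ with $t\in[J]$, let $x_l$ equal $\sqrt\ell\,z_t$ on $U$.
- Let $x_{l_*}$ equal $e^{(2D+1)\ell/2}z_0$ on $U$.

All other entries are zero. The last component dominates, so $\|x\|=(1+o(1))e^{(2D+1)\ell/2}$.

Dividing $x$, $y$, and $\sigma$ by $\|x\|$, and $\gamma$ by $\|x\|^2$, leaves (2) unchanged. This produces a unit vector in $\mathcal X$ for every small $\sigma$, with $L\sim(2D+1)\ell$. We keep the unnormalized units, in which $\|n\|^2=o(\ell)$ and (4) gives

$$\|y-H\hat x\|^2=O(\ell),\qquad|\hat x_{ml}|^2=O(\ell\hat\gamma_{ml}).\tag{9}$$

*Step 2: A competitor that does not use $U$.* Let $\gamma_{ml}=\ell e^{(t_l-c_m^0)\ell}$, where $c_m^0$ equals $jD$ on $P_j$, $t$ on $E_t$, and $\infty$ on $U$. This is a Kronecker product because the heights are additive.

In (3), choose $z$ equal to $x$ on $P$. For $l\in G_t$ with $t\in[J]$, add the coefficients of the projection of $\sqrt\ell H_1z_t$ onto the atoms in $E_{\le t}$. For $l_*$, add the exact expansion of the dominant component in the atoms of $E$, which exists by (A2). Since $T-J=2D+1$, every ratio $|z_{ml}|^2/\gamma_{ml}$ is $O(1)$. Lemma 1 yields

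$$\frac{\mathcal L(\hat\gamma)}\ell\le p\sum_j\psi_0(jD)+\sum_{t=1}^Jq_t\psi_0(t)+\sum_{t=1}^Jg_td_t(E_{\le t})+o(1).\tag{10}$$

*Step 3: The log-determinant of a minimizer.* Write

$$\hat\gamma_{ml}=e^{(b_l-c_m)\ell-\sqrt\ell},\qquad b_l\in[-\infty,\infty),\quad c_m\in(-\infty,\infty].$$

By (A1) and (9), $\hat x_{ml}=x_{ml}+O(\sqrt\ell)$ for $m\in P$. The second bound in (9) then gives $b_l-c_m\ge t_l-jD$ for $m\in P_j$, $l\in Z_j$, and large $\ell$.

Put $\theta_j=\max_{m\in P_j}c_m-jD$. Shift all $b_l$ and $c_m$ by a common constant so that $\theta_0=0$. Then

$$b_l\ge t_l+\theta_j\qquad\text{for }l\in Z_j.\tag{11}$$

Set $u_l=(b_l-t_l)_+$. By (11), $t_l+u_l-b_l$ vanishes on $Z_0$, and it is at most $(-\theta_j)_+$ when $(j+1)D<t_l\le(j+2)D$. Hence, for every $c$,

$$\sum_l(b_l-c)_+\ge\psi(c)-\Theta,\qquad\Theta=\sum_j\bar g_{(j+1)D}(-\theta_j)_+.$$

Apply the lower bound of Lemma 1 with one atom of $U$ deleted from $H_1$, and average over the deleted atom. This gives

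$$\frac{A(\hat\gamma)}\ell\ge\sum_{m\in P\cup E}\psi(c_m)+\Big(1-\frac1w\Big)\sum_{m\in U}\psi(c_m)-N_1\Theta-o(1).\tag{12}$$

For $m\in P_j$, the inequality $c_m\le jD+\theta_j$ implies

$$\psi(c_m)\ge\psi_0(jD)+\sum_{l:\,t_l>jD}(u_l-\theta_j).$$

For $j=0$, the last sum equals $\sum_lu_l$. For $j\ge1$, there are two cases.

- If $\theta_j\le0$, it is at least $\bar g_{jD}|\theta_j|\ge(N_1/p)\bar g_{(j+1)D}|\theta_j|$, by (7) and (A3).
- If $\theta_j>0$, then $u_l\ge\theta_j$ on $Z_j$. Since $N_1/p\ge r$, we also have $|Z_j|\ge(\rho^{2D}-1)\bar g_{(j+2)D}\ge2r\,\bar g_{(j+2)D}$. So the sum is at least $-\bar g_{(j+2)D}\theta_j\ge-\frac1{2r}\sum_lu_l$.

Adding these bounds gives

$$\sum_{m\in P}\psi(c_m)-N_1\Theta\ge p\sum_j\psi_0(jD)+\frac p2\sum_lu_l.\tag{13}$$

*Step 4: The quadratic term.* Let $l\in G_t$ with $t\in[J]$. If $m\in(U\cup E)\setminus V_l$, then $c_m>b_l$, and (9) gives $\hat x_{ml}=o(1)$. Projecting $y_l-H_1\hat x_l$ away from the atoms in $P\cup V_l$ shows that its norm is at least $\sqrt{\ell d_t(V_l)}-o(\sqrt\ell)$. By (3),

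$$\frac{Q(\hat\gamma,y)}\ell\ge\sum_{t=1}^J\sum_{l\in G_t}d_t(V_l)-o(1).\tag{14}$$

Combining (10) with (12)–(14) gives $\Psi\le o(1)$. By (8), every $m\in U$ satisfies $b_{l_*}-c_m\le\psi(c_m)\le1+o(1)$. Thus, (9) gives $|\hat x_{ml_*}|^2\le e^{(1+o(1))\ell}=o(\|x\|^2)$. The estimate misses the dominant component, and $\|\hat x-x\|\ge(1-o(1))\|x\|$. ∎

The support can also be made exactly equal to a box. Replacing the zero entries in $S_1\times\Omega$ by ones in Step 1 amounts to adding $O(1)$ to the noise, which does not affect the proof.

## Appendix D: Proof of Theorem 3

Let $\eta=\varepsilon/7$, $\rho=1+\eta$, and $k=k_1$. We first construct a long profile.

**Lemma 4.** *For all sufficiently large $K_1$, there is a $(\rho,T)$-profile with $T\ge(1-2\eta)\eta^{-1}\log K_1$.*

*Proof.* Choose an integer $B$ with $(1+1/B)^I\rho<e^\eta$. In each mode $i\ge2$ with $k_i\ge B$, assign depth $d$ to $\lceil Be^{\eta d}\rceil$ indices, for $d=0,\dots,T_i$, with $T_i$ as large as possible. If $k_i<B$, assign depth zero to one index and put $T_i=0$. Then $T_*=\sum_iT_i$ is at least $\eta^{-1}\log K_1$ minus a constant depending on $\eta$ and $I$. Give all unused indices depth $T_*+1$.

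Let $f(d)$ count the solutions of $d=\sum_id_i$ with $0\le d_i\le T_i$. For $0\le d\le T_*$, the number of fibers with total depth $d$ equals $B'e^{\eta d}f(d)$ times a factor in $[1,(1+1/B)^I]$, where $B'$ does not depend on $d$.

The sequence $f$ is a convolution of indicators of intervals, so it is log-concave. Also, $f(T_*)=1$ and $f\le(T_*+1)^I$. For $d<T=\lfloor(1-\eta)T_*\rfloor$, it follows that

$$\frac{f(d+1)}{f(d)}\ge\Big(\frac{f(T_*)}{f(d)}\Big)^{1/(T_*-d)}\ge(T_*+1)^{-I/(\eta T_*)}.$$

The right side tends to one as $K_1\to\infty$. Thus, consecutive counts grow by a factor of at least $\rho$ in this range. Define the height as $T$ minus the total depth. ∎

*Parameters.* Take $D=\lceil\eta T\rceil$ and $J=T-2D-1$, so that $r\le1/\eta$. Let $p=\lfloor\eta^2k\rfloor$ and $w=k-rp\ge(1-\eta)k$. Put $\tau=1+\eta^3$, and fix an integer $t_0$, depending only on $\eta$, with $\tau^{1-t_0}\le\eta^5$. Define

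$$w_t=(w-2)\min\{1,\tau^{t-t_0}\},\qquad q_t=\lfloor\eta(1-\eta)w_t\rfloor.$$

For large $k$, we have $q_t\ge\eta w_t/2$ for all $t\geq1$. Also, $N_1/p\le2T/\eta^2$, so (A3) holds for large $T$. Since $w_{t+1}\le\tau w_t$ and $1-\tau/\rho=\eta(1-\eta)$, (7) gives

$$\sum_{t=s}^Jq_t\psi_0(t)\le w_s\psi_0(s),\qquad s\in[J].\tag{15}$$

Next, $p/2\ge\eta^4k\ge w_1/\eta$, and $q_t\ge\eta^2w_t\ge(w_{t+1}-w_t)/\eta$. Summing these inequalities and using $g_s\ge\eta\bar g_s$, we obtain

$$\Big(\frac p2+\sum_{t<s}q_t\Big)g_s\ge w_s\bar g_s,\qquad s\in[J].\tag{16}$$

*Dictionary.* Work in $\mathbb C^P\oplus\mathbb C^E\oplus\mathbb C^{w-1}$. The atoms in $P\cup E$ are the standard basis vectors. Let $s_m$, for $m\in U$, be the vertices of a regular simplex centered at the origin of the last summand. For a small $\xi>0$, define

$$h_m=s_m+v\quad(m\in U),\qquad v=\sum_{t=1}^J\xi^t\mathbf 1_{E_t}.$$

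The kernel of $H_1$ is one-dimensional, with support $U\cup E$. Hence, (A1) holds, and (A2) holds with $z_0=\mathbf 1_U/\sqrt w$. For large $k$ and $K_1$,

$$\kappa_1\ge|E|\ge(J-t_0)\lfloor\eta(1-\eta)(w-2)\rfloor\ge(1-3\eta)T\cdot\eta(1-2\eta)k\ge(1-\varepsilon)k\log K_1.$$

Take $z_t=\xi^{-t-1/2}\mathbf 1_U/w$, so that $H_1z_t=\xi^{-t-1/2}v$. Then $d_t(E_{\le t})\to0$ as $\xi\to0$.

Suppose that $V$ contains neither $U$ nor $E_{\le t}$. Deleting an atom of $U\setminus V$ leaves a basis whose smallest singular value stays bounded away from zero as $\xi\to0$. In this basis, $H_1z_t$ has a coefficient of size at least $\xi^{-1/2}$ outside $V$. Thus, $d_t(V)\to\infty$. Fix $\xi$ so small that

$$\sum_{t=1}^Jg_td_t(E_{\le t})\le\frac1w,\qquad d_t(V)\ge\sum_{s=1}^Jq_s\psi_0(s)\ \text{ for all such }t\text{ and }V.\tag{17}$$

*Verification of (8).* If some $l\in G_t$ with $t\in[J]$ has a set $V_l$ containing neither $U$ nor $E_{\le t}$, then (8) follows directly from (17). Assume that there is no such fiber.

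For each $t\in[J]$, choose $l(t)\in G_t$ minimizing $u_l$, and call the minimum $\nu_t$. Let $s$ be the least $t$ with $V_{l(t)}\supseteq U$, or $s=J+1$ if there is none. For $t<s$ and $m\in E_t$, we have $c_m\le t+\nu_t$, and hence

$$\psi(c_m)\ge\psi_0(t)-\bar g_t\nu_t+\sum_{t<t'\le J}g_{t'}\nu_{t'}.$$

If $s\le J$, every $m\in U$ similarly satisfies $\psi(c_m)\ge\psi_0(s)-\bar g_s\nu_s$. Since $w_s\le w-2$, (15) gives

$$\Big(1-\frac2w\Big)\sum_{m\in U}\psi(c_m)\ge w_s\min_{m\in U}\psi(c_m)\ge\sum_{t=s}^Jq_t\psi_0(t)-w_s\bar g_s\nu_s.$$

Substitute these bounds into $\Psi$, and use $\psi\ge0$ for the atoms in $E_t$ with $t\ge s$. With $q_t\le w_t$ and (17), we obtain

$$\Psi-\frac1w\Big(\sum_{m\in U}\psi(c_m)-1\Big)\ge\sum_{t=1}^{\min\{s,J\}}\nu_t\Big[\Big(\frac p2+\sum_{t'<t}q_{t'}\Big)g_t-w_t\bar g_t\Big].$$

The right side is nonnegative by (16). Proposition 1 completes the proof. ∎

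## Appendix E: Proof of Theorem 4

*Parameters.* Let $k=k_1$ and $b=\sum_{i\ge2}\lfloor\log_2k_i\rfloor$, so that $\frac12\log_2K_1\le b\le\log_2K_1$. In mode $i$, label $2^{\lfloor\log_2k_i\rfloor}$ indices by binary strings, and use the Hamming weight as depth. Give the other indices depth $b+1$. Then $\binom bd$ fibers have total depth $d\le b$.

Take $J=D=\lfloor b/20\rfloor$, so that $T=3J+1\le b/4$ and $r=3$. Since $(b-d)/(d+1)\ge3$ for $d<T$, subtracting the total depth from $T$ gives a $(3,T)$-profile. Set

$$\mu=\delta/2,\qquad p=\lfloor3k/10\rfloor,\qquad w=k-3p,\qquad q_t=q=2\lfloor\mu^2w/120\rfloor.$$

For a large enough absolute constant $C$, the hypotheses give

$$3\le J<w,\qquad\frac{\mu^2w}{120}\le q\le\frac{\mu^2w}{60},\qquad q+w\le\frac p2.$$

Also, $N_1/p\le4(1+J)\le3^D$, so (A3) holds.

*Dictionary.* Let $f_0,\dots,f_{w-1}$ be the orthonormal Fourier basis of $\mathbb C^U$. Put $e_t=\mathbf 1_{E_t}/\sqrt q$ for $t\in[J]$. Let $e_0\in\mathbb C^E$ have entries $\pm(Jq)^{-1/2}$ that sum to zero on each $E_t$. Define $H_1$ as the identity on $\mathbb C^P\oplus\mathbb C^E$, and on $\mathbb C^U$ by

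$$f_0\mapsto e_0,\qquad f_t\mapsto\mu e_t+\sqrt{1-\mu^2}\,f_t\quad(t\in[J]),\qquad f_t\mapsto f_t\quad(t>J).$$

We regard $H_1$ as a map onto its range, which has dimension $N_1-1$. Its kernel is spanned by $f_0-e_0$. Thus, (A1) and (A2) hold with $z_0=f_0$.

The Gram matrix of $H_1$ differs from the identity only in the block

$$B=e_0f_0^{\mathsf H}+\mu\sum_{t=1}^Je_tf_t^{\mathsf H}$$

between $E$ and $U$, and in its adjoint. A submatrix of $B$ with at most $s$ rows has norm at most $\sqrt{s/(Jq)}+\mu$. So the atoms have unit norm, and the RIP holds with constant $\delta$ for every order $s\le\mu^2Jq$. Finally, $\mu^2Jq\ge c\,\delta^4k\log K_1$ for an absolute constant $c>0$.

*Distances.* Let $\Pi_V$ be the projection onto the span of the atoms in $V\subseteq U\cup E$. We claim that, for $t\in[J]$,

$$\|\Pi_VH_1f_t\|^2\le\frac{\mu^2|V\cap E_t|}q+\frac{5|V\cap U|}w.\tag{18}$$

This is immediate if $|V\cap U|>w/4$. Otherwise, let $v=\Pi_{V\cap E}H_1f_t$, whose squared norm is the first term in (18). The inner products of $H_1f_t-v$ with the atoms in $U$ form the vector

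$$f_t-B^{\mathsf H}v=(1-\|v\|^2)f_t-(e_0^{\mathsf H}v)f_0.$$

Its entries have magnitude at most $3/(2\sqrt w)$. After projection away from $V\cap E$, the atoms in $V\cap U$ have a Gram matrix bounded below by the corresponding submatrix of $\mathbf I-B^{\mathsf H}B$. Its eigenvalues are therefore at least $1-|V\cap U|/w-\mu^2\ge1/2$. These atoms add at most $9|V\cap U|/(2w)$ to the squared projection, which proves (18).

Put $\lambda_t=\psi_0(t)/g_t$, which is at most $3/4$ by (7), and choose $z_t=\mu^{-1}\sqrt{q\lambda_t}\,f_t$. Since $\|\Pi_{E_{\le t}}H_1f_t\|^2=\mu^2$, (18) gives

$$d_t(V)-d_t(E_{\le t})\ge\lambda_t\Big(|E_t\setminus V|-\frac{|V\cap U|}{12}\Big).$$

*Verification of (8).* The last inequality and $q+w\le p/2$ imply

$$\Psi\ge\sum_{t=1}^J\sum_{m\in E_t}F_t(c_m)+\sum_{m\in U}F(c_m),$$

where

$$F_t(c)=\psi(c)-\psi_0(t)+\sum_{l\in G_t}\big(u_l+\lambda_t\,1\{c>t+u_l\}\big),$$

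$$F(c)=\frac{\psi(c)}2+\sum_{t=1}^J\sum_{l\in G_t}\Big(u_l-\frac{\lambda_t}{12}\,1\{c\le t+u_l\}\Big).$$

We first show that $F_t\ge0$. If $c\le t$, then $\psi(c)\ge\psi_0(t)$. If $c>t$, each summand in $F_t$ is at least $\min\{c-t,\lambda_t\}$, so their sum is at least $\min\{g_t(c-t),\psi_0(t)\}$. Both arguments of this minimum are at least $\psi_0(t)-\psi(c)$, because $\psi(c)\ge\max\{0,\psi_0(t)-\bar g_t(c-t)\}$ and $g_t\ge\bar g_t$.

We next show that $F(c)\ge\psi(c)/4$. The summands with $t<c-1/2$ are nonnegative. If any others remain, let $s$ be the least $t\in[J]$ with $t\ge c-1/2$. By (7), their sum is at least

$$-\frac1{12}\sum_{t=s}^J\psi_0(t)\ge-\frac{\psi_0(s)}8\ge-\frac{\psi(c)}4,$$

where the last step uses $\psi(c)\ge\psi_0(s+1/2)\ge\psi_0(s)/2$.

Hence, $\Psi\ge\frac14\sum_{m\in U}\psi(c_m)$, which implies (8) because $w\ge4$. Proposition 1 completes the proof. ∎
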